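# Cross-Layer Energy-Efficient Power Control: Conditions for a Unique Equilibrium under Arbitrary Stationary Traffic and TCP-Like Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**—The existing analysis of the energy-efficient power control game with finite buffers assumes Bernoulli arrivals and a single transport protocol. In this paper, each link carries either arbitrary stationary traffic of finite rate, or Bernoulli traffic operating at the fixed point of a TCP-like rate law. The game is shown to have a unique Nash equilibrium if each sigmoidal packet success function satisfies an explicit monotonicity condition. The condition holds for $e^{-c/\gamma}$ and for $(1-e^{-\gamma})^M$, $M\ge2$. Asynchronous best-response dynamics then converge geometrically, at a rate independent of the number of links and of the cross gains. For $e^{-c/\gamma}$, with positive fixed power consumption, no loss constraint, and constant-rate Bernoulli or square-root TCP traffic, the rate is also independent of the noise and of the direct gains. The condition attached to stationary traffic is necessary for uniqueness to hold over all such traffic and all networks. Counterexamples show that the hypotheses of the original analysis guarantee neither uniqueness nor existence of a pure equilibrium.

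**Index Terms**—Cross-layer, distributed power control, energy-efficiency, finite buffer, Nash equilibrium, stationary traffic, TCP.

## I. Introduction

A transmitter in a dense wireless network consumes energy even when it has nothing to send, and its traffic is rarely memoryless. Video arrives in bursts, sensors report periodically, and file transfers slow down when packets are lost. A distributed power control scheme should have a predictable operating point when all these flows share one band.

Goodman and Mandayam [1] formulated power control as a game in which each link maximizes its energy-efficiency (EE), measured in delivered bits per joule. A fixed power cost was added in [2], [3], delay constraints in [4], and rate constraints in [5]. Zappone, Sanguinetti and Debbah [6] proved uniqueness of the Nash equilibrium (NE) in an energy-delay game with Bernoulli arrivals and no buffer overflow. They assume feasible constraints and a concave success function $f$ whose elasticity $\gamma f'/f$ is non-increasing.

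The closest work is that of Varma, Lasaulce, Hayel and Elayoubi [7], who introduced the finite-buffer game studied here. Their arrivals are Bernoulli, with either a constant arrival rate (CAR) on all links or an adaptive arrival rate (AAR) on all links. Their main result asserts that, for every sigmoidal $f$, there is a unique pure NE to which sequential best responses converge. No convergence rate is given, and uniqueness is left open when CAR and AAR links coexist. We know of no later result for this game with correlated traffic or mixed protocols.

The contributions of this paper are the following.

1. We prove convexity properties of the mean time between packet deliveries, for every buffer size. They cover arbitrary stationary arrivals of finite rate and a class of rate laws which contains the usual TCP models (Proposition 3.1).
2. Under a regularity condition on $f$, we prove that every mixture of such links has a unique NE, even among correlated equilibria (Theorem 4.2). The condition holds for $e^{-c/\gamma}$ and $(1-e^{-\gamma})^M$, $M\ge 2$. For these functions and TCP-like laws, this answers the question left open in [7].
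3. Under the same condition, we obtain an asynchronous convergence rate which does not depend on the number of links or the cross gains. For $f=e^{-c/\gamma}$ with CAR or square-root TCP traffic, a positive fixed cost and no loss constraint, the rate depends on no channel gain or noise level (Theorem 4.3).
4. We show that the regularity conditions for stationary traffic and for CAR cannot be weakened. We also show that some rate laws admitted in [7] lead to games with no pure NE (Propositions 4.4 and 4.5). The main result of [7] is therefore false in its stated generality, and additional hypotheses are unavoidable.

The fixed-point tools are known. Two-sided scalability is due to Sung and Leung [8], extending Yates [9], and its interpretation in the logarithmic metric appears in [10], [11]. Convexity of losses is known for other queues, such as the Erlang system [12] and fluid queues with constant capacity [13]. For stationary traffic we also use the idea that the multilinear extension of a submodular function is concave along positive directions [14]. The main new work lies in the queueing estimates which make these tools applicable.

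Sec. II gives the model and Sec. III studies the performance metric. Sec. IV contains the equilibrium and convergence results, and Sec. V gives numerical examples. Sec. VI concludes. The longer proofs are in the appendices.

## II. System model

There are $N$ transmitter-receiver pairs. Transmitter $i$ chooses a power $p_i\in[0,P_i]$ and obtains the signal-to-interference-plus-noise ratio (SINR)

$$\gamma_i=\frac{p_i}{I_i},\qquad I_i=\frac{\sigma_i^2+\sum_{j\ne i}g_{ji}p_j}{g_{ii}},\tag{1}$$

where $P_i,\sigma_i^2,g_{ii}>0$ and $g_{ji}\ge0$. All parameters and functions below may differ between links. The index $i$ is omitted when a single link is considered.

A transmission succeeds with probability $f(\gamma)$. The function $f$ is *sigmoidal*: it is continuous, $f(0)=0$, $f(\infty)=1$, and it is $C^2$ with $f'>0$ on $(0,\infty)$. It is strictly convex up to some $\gamma_+>0$ and strictly concave afterwards. Hence there is a unique $\gamma^*>0$ such that $f-\gamma f'$ is negative on $(0,\gamma^*)$ and positive on $(\gamma^*,\infty)$. We also write $f\in(0,1)$ for the value of the success probability.

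The buffer holds $K\ge1$ packets and evolves as

$$Q_t=\min\{K,(Q_{t-1}+A_t-\xi_t)^+\}.\tag{2}$$

Here $A_t$ is the number of arrivals in slot $t$. The $\xi_t$ are i.i.d. Bernoulli variables of mean $f$, independent of the arrivals. For i.i.d. Bernoulli arrivals of rate $q$, (2) is the birth-death chain of [7], whose loss fraction is

$$\Phi=(1-f)\Pi,\qquad \Pi=\frac{\omega^K}{1+\omega+\dots+\omega^K},\qquad\omega=\frac{q(1-f)}{(1-q)f},\tag{3}$$

with $\Pi=1$ when $q=1$. Each link belongs to one of three classes X.

- **CAR.** The arrivals are i.i.d. Bernoulli with a fixed rate $q\in(0,1]$.
- **GSA (general stationary arrivals).** $(A_t)$ is any stationary sequence of non-negative integers with mean $q\in(0,\infty)$.
- **AAR.** The arrivals are i.i.d. Bernoulli with rate $q=g(\Phi)$, where $g:[0,1]\to(0,1]$ is continuous and non-increasing. This fixed point exists and is unique, because $\Phi$ in (3) is continuous and increasing in $q$.

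We call $g$ *TCP-like* if $1/g$ is a convex function of $\sqrt\Phi$.

*Remark 1.* GSA includes batch, periodic, Markov-modulated and long-range dependent traffic. TCP-like laws include the constants and $\min\{1,\kappa\Phi^{-\alpha}\}$ for $\kappa>0$ and $\alpha\ge1/2$. The case $\alpha=1/2$ is the square-root law used in [7], truncated so that $q$ is a probability. They also include the approximation with timeouts derived from [15], $1/g=\max\{1,c_1\Phi^{1/2}+c_2\Phi^{3/2}(1+32\Phi^2)\}$.

*Remark 2.* As in [7], payoffs are long-run averages, powers do not depend on the queue state, and the interference in (1) is computed from the chosen power levels.

## III. The energy-efficiency performance metric

### A. Construction

Let $T(f)=q(1-\Phi)$ be the long-run expected number of deliveries per slot. Its existence for GSA is proved in App. A. Let $D=1/T$, so that $D\ge1/f$. There are $T/f$ transmission attempts per slot. With gross rate $R$ and fixed power cost $b\ge0$, the EE metric of [7] is

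$$\eta=\frac{RT}{b+pT/f}=\frac{R}{C_I(\gamma)},\qquad C_I(\gamma)=\frac{I\gamma}{f(\gamma)}+bD(f(\gamma)),\tag{4}$$

with $\eta=0$ at $p=0$. Using right derivatives where necessary, define

$$k(f)=-f^2D'(f),\qquad H(\gamma)=\frac{k(f(\gamma))f'(\gamma)}{f(\gamma)-\gamma f'(\gamma)}\quad(\gamma>\gamma^*).$$

Thus $k$ is the slope of $D$ with respect to $1/f$, and

$$f^2C_I'=I(f-\gamma f')-bkf'.\tag{5}$$

### B. Properties

**Proposition 3.1.** *For every $K\ge1$, the loss $\Phi$ is continuous and non-increasing in $f\in(0,1)$. Moreover, $D$ is a non-decreasing convex function of*

- *$1/f$, for CAR;*
- *$1-f$, for GSA;*
- *$\sqrt{1-f}$, for AAR with a TCP-like law.*

*Consequently, $k/W_{\mathrm X}$ is non-negative and non-increasing in $f$, where*

$$W_{\mathrm{CAR}}=1,\qquad W_{\mathrm{GSA}}=f^2,\qquad W_{\mathrm{AAR}}=\frac{f^2}{\sqrt{1-f}}.$$

*Proof:* See App. A for GSA and App. B for CAR and AAR. ∎

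The weights $W_{\mathrm X}$ depend only on the class. This leads to a condition on the physical layer alone.

**Definition 3.2.** A sigmoidal function $f$ is *X-regular* if

$$\Psi_{\mathrm X}(\gamma)=W_{\mathrm X}(f(\gamma))\,\frac{\sqrt\gamma\,f'(\gamma)}{f(\gamma)-\gamma f'(\gamma)}$$

is non-increasing on $(\gamma^*,\infty)$.

On this interval put $x=\gamma f'/f\in(0,1)$, $v=-\gamma x'/x$ and $h=\gamma f'/(1-f)$. Then

$$\frac{\gamma\Psi_{\mathrm X}'}{\Psi_{\mathrm X}}=-\frac{v}{1-x}-\frac12+\begin{cases}0&\text{CAR},\\2x&\text{GSA},\\2x+h/2&\text{AAR}.\end{cases}\tag{6}$$

So AAR-regularity implies GSA-regularity, which implies CAR-regularity.

**Proposition 3.3.** *The functions $e^{-c/\gamma}$, $c>0$, and $(1-e^{-\gamma})^M$, $M\ge2$, are regular for all three classes.*

*Proof:* Suppose that $v\ge1/2$ and $v\ge h/2$. Since $4x(1-x)\le1$,

$$\frac v{1-x}\ge v-\frac12+\frac1{2(1-x)}\ge\frac h2-\frac12+2x,$$

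and (6) is non-positive.

For $e^{-c/\gamma}$ we have $x=c/\gamma$, $v=1$ and $h=x/(e^x-1)\le1$.

For $(1-e^{-\gamma})^M$, the elasticity $x=M\gamma/(e^\gamma-1)$ exceeds one at $\gamma=1$, so $\gamma^*>1$. Next, $v=\frac\gamma2+\frac\gamma2\coth\frac\gamma2-1\ge\frac\gamma2$. Finally, $1-u^M\ge Mu^{M-1}(1-u)$ with $u=1-e^{-\gamma}$ gives $h\le\gamma$. ∎

### C. QoS constraint

A link of any class may have a quality of service (QoS) requirement $\Phi\le\epsilon$, where $\epsilon=1$ means no constraint. By Proposition 3.1, the requirement reads $\gamma\ge\gamma^\epsilon$ for some $\gamma^\epsilon\in[0,\infty]$. Following [7], the payoff is

$$u=\begin{cases}\eta&\text{if }\Phi\le\epsilon,\\\theta&\text{otherwise}.\end{cases}$$

Here $\theta$ is a continuous function of the power profile, strictly increasing in the link's own power, with $0\le\theta\le\eta$. One example is $\theta=RfT/(b+P)$. Strict monotonicity prevents a link with an infeasible requirement from being indifferent between powers. Feasibility is never assumed.

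## IV. Equilibrium analysis and distributed power control algorithm

### A. Equilibrium analysis of the game

Let $\mathcal G$ be the game with action sets $[0,P_i]$ and payoffs $u_i$. Call a link *admissible* if its success function is regular for its class and, in the AAR case, its rate law is TCP-like.

**Proposition 4.1.** *For an admissible link and any $I>0$, there is a power $B(I)$ such that $u$ is strictly increasing on $[0,B(I)]$ and strictly decreasing on $[B(I),P]$. It satisfies*

$$B(I)\ge\min\{P,\gamma^*I\},\qquad\left|\log\frac{B(I)}{B(I')}\right|\le\left|\log\frac I{I'}\right|.\tag{7}$$

*Proof:* By Proposition 3.1, $C_I$ is locally Lipschitz, and

$$F(\gamma):=b\sqrt\gamma\,H(\gamma)=b\,\frac{k}{W_{\mathrm X}}\,\Psi_{\mathrm X}$$

is non-negative and non-increasing on $(\gamma^*,\infty)$. By (5), $C_I'<0$ on $(0,\gamma^*)$. On $(\gamma^*,\infty)$, $C_I'$ has the sign of $I\sqrt\gamma-F(\gamma)$, which increases strictly to infinity. Hence $C_I$ decreases strictly up to

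$$\hat\gamma(I)=\inf\{\gamma>\gamma^*:I\sqrt\gamma>F(\gamma)\}$$

and increases strictly afterwards.

Let $\lambda\ge1$. Clearly $\hat\gamma(\lambda I)\le\hat\gamma(I)$. If $\gamma>\hat\gamma(\lambda I)$, then $I\sqrt{\lambda^2\gamma}>F(\gamma)\ge F(\lambda^2\gamma)$. Therefore $\hat\gamma(I)\le\lambda^2\hat\gamma(\lambda I)$. Multiplying $I$ by $\lambda$ thus multiplies $I\hat\gamma(I)$ by a factor in $[1/\lambda,\lambda]$.

Below the power $I\gamma^\epsilon$ the payoff is strictly increasing, and at that power it can only jump upwards. The claims follow with

$$B(I)=\min\bigl\{P,\ I\max\{\hat\gamma(I),\gamma^\epsilon\}\bigr\}.\qquad∎$$

Define

$$d(\underline p,\underline p')=\max_i\left|\log\frac{p_i}{p_i'}\right|,\qquad\rho=\max_i\left(1-\frac{\gamma_i^*\sigma_i^2}{g_{ii}P_i}\right)^+<1.$$

**Theorem 4.2.** *Consider any mixture of admissible CAR, GSA and AAR links, with arbitrary gains, buffer sizes, fixed costs and QoS requirements. The best-response map is a $\rho$-contraction for $d$ on positive power profiles, and $\mathcal G$ has exactly one pure NE, $\underline p^{\mathrm{NE}}$. It has no other mixed or correlated equilibrium.*

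*Proof:* Put $I_i^0=\sigma_i^2/g_{ii}$ and $\bar I_i=I_i^0/(1-\rho)\ge P_i/\gamma_i^*$. By (7), $B_i(I)=B_i(\min\{I,\bar I_i\})$, and all best responses lie in the box $\mathcal B=\prod_i[(1-\rho)P_i,P_i]$.

Join two positive profiles by a segment in logarithmic coordinates, parametrized by $[0,1]$. By (1), the derivative of $\log I_i$ along it is at most $(1-I_i^0/I_i)\,d(\underline p,\underline p')$ in absolute value. The first factor is at most $\rho$ wherever $I_i\le\bar I_i$. Hence $\log\min\{I_i,\bar I_i\}$ is $\rho$-Lipschitz, and (7) gives the contraction property. Banach's theorem on $\mathcal B$ gives a unique pure NE.

The last claim follows by iterated dominance, as in Moulin [16]. Suppose that $B_i(I_i)$ lies in a given closed interval almost surely under a correlated equilibrium. By Proposition 4.1, projecting the recommended power onto this interval strictly increases the payoff whenever it changes the power. So $p_i$ also lies in the interval almost surely. This first confines the equilibrium to $\mathcal B$. Each repetition then multiplies its radius around $\underline p^{\mathrm{NE}}$ by at most $\rho$. ∎

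### B. The best-response algorithm

**Algorithm 1.** Start from any positive profile $\underline p^0$. Whenever link $i$ updates, it computes $I_i=p_i/\gamma_i$ from an SINR report and the power used for that report. It then sets $p_i\leftarrow B_i(I_i)$.

Updates may be simultaneous or in any order, and reports may be outdated, as in the asynchronous model of [17]. A *round* ends once every link has updated since the previous round and no power value older than these updates will be used again. One sweep of the sequential algorithm of [7] is a round. Let $\underline p^\tau$ be the profile after $\tau\ge1$ rounds.

**Theorem 4.3.**

*(a) If all links are admissible, then*

$$d(\underline p^\tau,\underline p^{\mathrm{NE}})\le\rho^{\tau-1}\log\frac1{1-\rho}.$$

*(b) Suppose that every link has $f_i=e^{-c_i/\gamma}$, $b_i>0$ and $\epsilon_i=1$, and uses either CAR or the square-root law $\min\{1,\kappa_i/\sqrt\Phi\}$. Put $\varpi_i=1/4$ for the square-root law. For CAR, let $\varpi_i$ be the value of $\Pi$ at $f=e^{-1/2}$. Then, for all gains and noise levels,*

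$$d(\underline p^\tau,\underline p^{\mathrm{NE}})\le\left(1-\frac1\Theta\right)^\tau d(\underline p^0,\underline p^{\mathrm{NE}}),\qquad\Theta=\max_i\left(2K_i+5+\frac{P_i}{\varpi_ib_i}\right).$$

*Proof:* Suppose that all power values still in use are within logarithmic distance $r$ of their equilibrium values. By Theorem 4.2, every later update is within $\rho r$. After one more round, so are all values in use. After the first round all values lie in $\mathcal B$, whose diameter is $\log\frac1{1-\rho}$. This proves (a).

Under the hypotheses of (b), App. C shows that $\log B_i$ is $(1-1/\Theta)$-Lipschitz in $\log I$. Since $\log I_i$ is 1-Lipschitz for $d$, the same induction applies. ∎

### C. Necessity of the assumptions

**Proposition 4.4.** *Fix $K\ge1$, $b>0$ and $\mathrm X\in\{\mathrm{CAR},\mathrm{GSA}\}$. If a sigmoidal $f$ is not X-regular, then some network of two identical links of class X, without QoS constraints, has at least two pure NE. For CAR one can take $q<1$. For GSA one can take periodic traffic with at most one arrival per slot.*

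Together with Theorem 4.2, this shows that the NE is unique in every network under every stationary traffic of finite positive rate if and only if $f$ is GSA-regular.

For AAR, [7] requires $g^{-1}$ to be twice differentiable, decreasing and convex. This does not ensure existence, whichever sigmoidal $f$ is used.

**Proposition 4.5.** *For every sigmoidal $f$, $K\ge1$ and $b>0$, there is a law $g$ with a smooth, decreasing and convex inverse for which some network of two identical AAR links, without QoS constraints, has no pure NE.*

Both propositions are proved in App. D.

## V. Numerical examples

All values in this section follow from closed-form expressions.

### A. Convergence speed

The simulations of [7] use $f=e^{-c/\gamma}$, $K=10$ and $P=b=1$ W. With the square-root law, Theorem 4.3(b) gives $\Theta=29$. Since $(28/29)^{20}<1/2$, the bound on the power error in dB is halved every 20 rounds. This holds for any number of links, any gains and any noise level.

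### B. Influence of burstiness

Let $f=\gamma^\alpha/(1+\gamma^\alpha)$ with $\alpha>1$. Then $v=\alpha-x>0$, so $f$ is CAR-regular and satisfies the elasticity condition of [6]. For GSA, (6) equals

$$\frac12-2(1-x)-\frac{\alpha-1}{1-x}\ \le\ \frac12-2\sqrt{2(\alpha-1)}.$$

For $\alpha<3$, equality is attained at $1-x=\sqrt{(\alpha-1)/2}$. Hence uniqueness holds for all stationary traffic and all networks exactly when $\alpha\ge33/32$. For $1<\alpha<33/32$, constant-rate Bernoulli traffic always gives a unique NE, while periodic bursts can give several.

### C. A network with three equilibria

Let $f=\frac1{12}(1+\gamma^{2/3})^{3/2}$ on $[1/8,8]$. There, $0<f<1$ and $f'=\frac1{12}(1+\gamma^{-2/3})^{1/2}$ is strictly decreasing. Extend $f'$ to a smooth, positive, strictly unimodal function with integral $f(1/8)$ on $(0,1/8)$ and $1-f(8)$ on $(8,\infty)$. The resulting $f$ is sigmoidal.

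Take two CAR links with $q=1$, $\epsilon=1$, $b^3=9/2$, $P=3$, and unit gains and noise. Then $k=1$ and $H$ is strictly decreasing, so $I=bH(\gamma)$ characterizes the unconstrained optimum. For $\gamma\in[1/8,8]$ this equation reads $p=b\gamma^{2/3}$, that is,

$$p_i=\frac{9}{2(1+p_j)^2}.$$

The profiles $(2,\frac12)$, $(\frac12,2)$ and $(\bar p,\bar p)$ solve this system, where $\bar p\approx1.06$ satisfies $\bar p(1+\bar p)^2=9/2$. Their SINRs lie in $[1/8,8]$, so all three are equilibria.

## VI. Conclusion

For regular success functions, the finite-buffer EE game has a unique equilibrium under any mixture of finite-rate stationary traffic and TCP-like Bernoulli flows. Asynchronous best responses reach it at a geometric rate which does not deteriorate with the number of links. The regularity conditions are exact for CAR and GSA. For AAR only sufficiency has been proved. It also remains open whether the noise-independent rate of Theorem 4.3(b) extends to all stationary traffic.

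## Appendix A. Proof of Proposition 3.1 for GSA

Fix a horizon $t$ and an arrival sequence. Let $V_u(j)$ be the number of deliveries in slots $u+1,\dots,t$ when $Q_u=j$, and set $V_u(j)=V_u(K)$ for $j>K$. For $0\le j\le K$,

$$V_{u-1}(j)=\xi_u\mathbf 1\{j+A_u\ge1\}+V_u\bigl((j+A_u-\xi_u)^+\bigr).$$

Put $d_u(j)=V_u(j)-V_u(j-1)$ for $j\ge1$, and $d_u(0)=1$. Then $d_t(j)=0$ for $j\ge1$, $d_u(j)=0$ for $j>K$, and

$$d_{u-1}(j)=d_u(j+A_u-\xi_u),\qquad1\le j\le K.$$

By backward induction, $d_u(j)$ takes values in $\{0,1\}$, is non-increasing in $j$, and is non-decreasing in every coordinate of $\xi$.

Let $U_t=V_0(0)$. Switching $\xi_u$ from 0 to 1 increases $U_t$ by $1-d_u(Q_{u-1}+A_u)$. By (2), $Q_{u-1}$ is non-increasing in $\xi$. This gain is therefore non-negative and non-increasing in $\xi$. Since the $\xi_u$ are independent,

$$\frac{d}{df}\mathbb E U_t=\sum_{u=1}^t\mathbb E\bigl[1-d_u(Q_{u-1}+A_u)\bigr],$$

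which is non-negative and non-increasing in $f$. So $\mathbb EU_t$ is non-decreasing and concave in $f$, and it remains so after averaging over the arrivals.

Stationarity and $d_u\ge0$ make $\mathbb EU_t$ superadditive in $t$. Hence $T=\lim\mathbb EU_t/t$ exists. It does not depend on $Q_0$, because $d_0\le1$. It is non-decreasing and concave, and $T\ge f\Pr(A_1\ge1)>0$. Thus $D=1/T$ is non-increasing and convex in $f$, and $\Phi=1-T/q$ is continuous and non-increasing. ∎

## Appendix B. Proof of Proposition 3.1 for CAR and AAR

CAR is the case of constant $g$. For fixed $q$, the loss in (3) increases strictly from 0 to 1 with $1-f$. It also increases with $q$. Hence the operating points define an increasing homeomorphism between $\Phi\in(0,1)$ and $1-f\in(0,1)$. This proves the assertion on $\Phi$.

Assume for now that $g$ is $C^2$ on $(0,1)$ and that $g<1$. Put

$$n=K+1,\quad\bar q=1-q,\quad a=\frac{\bar q}q,\quad S=\frac1f,\quad s=S-1,\quad\nu=\frac as,\quad r=\frac\Phi{1-\Phi}.$$

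### A. Moments of the queue

The stationary number $J$ of free places has law $\pi_j\propto\nu^j$ on $\{0,\dots,K\}$. We have $\Phi=(1-f)\pi_0$. Also $T=f(1-\bar q\pi_K)$, since an attempt is made unless the buffer is empty and nothing arrives. Let $m$ and $V$ be the mean and variance of $J$, and put

$$\lambda=1-\pi_0,\qquad\delta=\pi_K(n-m),\qquad\Delta=m(1+m)-V=2m^2-\mathbb E[J(J-1)].$$

For any function $\varphi$,

$$\nu\,\mathbb E\varphi(J+1)=\mathbb E\varphi(J)-\pi_0\varphi(0)+\nu\pi_K\varphi(n).$$

The choices $\varphi=1$ and $\varphi(j)=j$ give $\lambda=\nu(1-\pi_K)$ and $(1-\nu)m=\nu(1-n\pi_K)$. Therefore $n\lambda-m=\nu(K-m)$ and

$$m\pi_0=\nu(1-\delta),\qquad\lambda-m\pi_0=\pi_K(n\lambda-m).\tag{8}$$

The choices $\varphi(j)=j(j-1)$ and $\varphi(j)=j(n-j)$ give

$$(1-\nu)\Delta=n\nu\pi_K(K-2m),\qquad(1-\nu)\mathbb E[J(n-J)]=\nu(K-2m).$$

Using continuity at $\nu=1$, and $j(n-j)\ge K$ for $1\le j\le K$, we obtain

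$$\Delta=n\pi_K\,\mathbb E[J(n-J)]\ge nK\pi_K\lambda.\tag{9}$$

A second lower bound is needed. Let $J'$ be an independent copy of $J$. Given $J+J'=j$, the variable $J$ is uniform on $\ell+1$ consecutive integers centred at $j/2$, where $\ell=\min\{j,2K-j\}$. Its conditional variance is $v_j=\ell(\ell+2)/12$, and $c_j:=\frac j2(n-\frac j2)\ge3v_j$. The conditional means of $J(n-J)$ and $J(n-J')$ are $c_j-v_j$ and $c_j+v_j$, so the first is at least half of the second. Hence $\mathbb E[J(n-J)]\ge m(n-m)/2$, that is, $2\Delta\ge nm\delta$. Since also $1+m\ge n\pi_K$,

$$\delta\left(\frac1{1+m}+\frac{m^2}{2\Delta}\right)\le\frac{n-m}n+\frac mn=1.\tag{10}$$

Finally, $r=s\pi_0/(1+s\lambda)$. By (8), $mr/\bar q=m\pi_0fD/\nu=(1-\delta)/(1-\bar q\pi_K)$. Using (8) again and $\bar q\pi_K<\delta$, we get

$$s-r(1+mS)=\frac{sS\pi_K(n\lambda-m)}{1+s\lambda}\ge0,\qquad0<\bar q-mr\le\delta\bar q.\tag{11}$$

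### B. A curvature identity

A dot denotes differentiation with respect to $\log\Phi$ along the operating points. These form a $C^2$ curve by the implicit function theorem. Define

$$\beta=\frac{\dot a}a\ge0,\quad\mu=\frac{\ddot a-\dot a/2}a,\quad y=\frac{d\log(1-f)}{d\log\Phi},\quad w=\frac{\dot\nu}\nu,\quad L=\bar q\beta+r.$$

The law $g$ is TCP-like exactly when $\mu\ge0$ everywhere.

We have $\dot S=sSy$, $\dot m=Vw$ and $\dot\beta=\beta/2+\mu-\beta^2$. Differentiating $1-f=\Phi/\pi_0$ and $\nu=a/s$ gives

$$y=1+mw,\qquad w=\beta-Sy,\qquad(1+mS)y=1+m\beta.\tag{12}$$

Differentiating the first two relations once more,

$$(1+mS)\dot y=Vw^2+m(\beta/2+\mu-\beta^2)-msSy^2.$$

From $D=(1+a)(1+r)$ and $\dot r=r(1+r)$,

$$\dot D=DL,\qquad\frac{\ddot D}{\dot D}=\frac12+2r+\frac{r/2+\bar q\mu}L.$$

Now

$$k=\frac{\dot D}{\dot S}=\frac{DL}{sSy}>0,\qquad\frac{\dot k}k=\frac{\ddot D}{\dot D}-(1+2s)y-\frac{\dot y}y.\tag{13}$$

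Multiply the last equation by $1+m\beta=(1+mS)y$. Its right side becomes the sum of

$$(1+m\beta)\frac{\ddot D}{\dot D}-m\Bigl(\frac\beta2+\mu\Bigr)=1+2r(1+m\beta)+\Bigl(\mu-\frac\beta2\Bigr)\frac{\bar q-mr}L$$

and

$$m\beta^2-Vw^2+msSy^2-(1+2s)(1+mS)y^2=\Delta w^2-1-2sy.$$

The second equality uses $\beta=w+Sy$, $V=m+m^2-\Delta$ and $mw=y-1$. Therefore

$$(1+m\beta)\frac{\dot k}k=\Delta w^2-2y\,[s-r(1+mS)]+\Bigl(\mu-\frac\beta2\Bigr)\frac{\bar q-mr}L.\tag{14}$$

This identity does not require $\mu\ge0$.

### C. The case of CAR

Here $\beta=\mu=0$ and $-w=Sy=1/(f+m)$. Since $m\ge\lambda$,

$$\frac{s(f+m)}{1+s\lambda}=\frac{1-f+sm}{1+s\lambda}\le\frac m\lambda.$$

By (9), (11), (14) and $m(n\lambda-m)\le n^2\lambda^2/4$,

$$(f+m)^2\frac{\dot k}k\ge\pi_K\left[nK\lambda-\frac{2m(n\lambda-m)}\lambda\right]\ge\pi_Kn\lambda\Bigl(K-\frac n2\Bigr)\ge0.$$

So $D$ is convex in $1/f$. For $q=1$ we simply have $D=1/f$.

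### D. The case of AAR

The derivative of $-\log W_{\mathrm{AAR}}$ with respect to $\log\Phi$ is $(2s+\frac12)y$. By (12) and (14),

$$(1+m\beta)\frac{d\log(k/W_{\mathrm{AAR}})}{d\log\Phi}=\Delta w^2+\frac{(1+mS)y^2}2+2sm\beta y+2r(1+m\beta)+\Bigl(\mu-\frac\beta2\Bigr)\frac{\bar q-mr}L.$$

By $\mu\ge0$, (11) and $\bar q\beta\le L$, this is at least

$$\tfrac12\bigl[2\Delta w^2+(1+m)y^2-\delta\bigr].$$

The bracket is non-negative, because the Cauchy-Schwarz inequality and (10) give

$$\delta=\delta(y-mw)^2\le\delta\left(\frac1{1+m}+\frac{m^2}{2\Delta}\right)\bigl[(1+m)y^2+2\Delta w^2\bigr]\le(1+m)y^2+2\Delta w^2.$$

Hence $D$ is increasing and convex in $\sqrt{1-f}$.

For a general TCP-like law, approximate $u\mapsto1/g(u^2)$ uniformly by its $j$th Bernstein polynomial plus $1/j$. These approximations are smooth, convex, non-decreasing and greater than one. By continuity and uniqueness of the fixed point, the corresponding functions $D$ converge pointwise. Monotonicity and convexity pass to the limit. ∎

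## Appendix C. The contraction factor in Theorem 4.3(b)

We use the notation of App. B. Where $q=1$, we have $k=1$. Where $q<1$, both laws have $\mu=0$, and the square-root law has $\bar q\beta=1/2$. For the latter with $\kappa<1$, $k$ is continuous at $\Phi=\kappa^2$. Indeed, as $a\downarrow0$ we have $m\to0$, $m\beta\to1/(2s)$, $L\to s+\frac12$ and $D\to S$, so $k\to1$ by (13).

*Upper bound on the elasticity of $k$.* By (12), $w=(\beta-S)/(1+mS)$. By (11), the last two terms of (14) are non-positive. Hence

$$\frac{d\log k}{d\log s}\le\frac{\Delta(\beta-S)^2}{S(1+mS)(1+m\beta)^2}.$$

If $\beta\le S$, this is at most $\Delta/m\le1+m\le n$. If $\beta>S$, it is at most $\Delta/m^2\le2\le n$.

*Lower bound on $k$.* By (11), $L\ge r(1+m\beta)$. With $D\ge S$, (13) gives

$$k\ge\frac{r(1+mS)}s=\frac{\pi_0(1+mS)}{1+s\lambda}\ge\pi_0=\Pi.$$

Put $x=c/\gamma\in(0,1)$, so that $s=e^x-1<2$. For CAR, $\Pi$ is non-decreasing in $x$, and so $k\ge\varpi$ when $x\ge1/2$. For the square-root law, use $y\le\max\{1,\beta/S\}$, $L\ge\bar q\beta=1/2$ and $D\bar q\ge a$ in (13). This gives $k\ge\min\{1/(2s),\nu\}$. Together with $k\ge\pi_0\ge1-\nu$, we obtain $k\ge1/4=\varpi$.

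*The best response.* By (5), the unconstrained optimum is parametrized by $p=bkx/(1-x)$ and $I=xp/c$. Except at one point at most,

$$\frac{d\log p}{d\log I}=\frac E{1+E},\qquad E=\frac1{1-x}+\frac{d\log k}{d\log x}.$$

Both laws are TCP-like, so Proposition 3.1 gives $d\log k/d\log x\ge-2x-h/2\ge-2x-\frac12$. Since $1/(1-x)\ge2x+\frac12$, we have $E\ge0$.

In the other direction, $d\log s/d\log x=x/(1-e^{-x})<2$, so $d\log k/d\log x\le2n$. If $p\le P$, then either $x<1/2$ or $x/(1-x)\le P/(\varpi b)$. In both cases

$$1+E\le3+2n+\frac P{\varpi b}\le\Theta.$$

Beyond the power limit, $B$ is constant. Hence $\log B$ is $(1-1/\Theta)$-Lipschitz in $\log I$. ∎

## Appendix D. Proofs of Propositions 4.4 and 4.5

Throughout, $b>0$, $\epsilon=1$ and $g_{11}=g_{22}=1$. In each construction $D$ is $C^1$ and $k>0$. Let $\Gamma(I)$ be the set of minimizers of $C_I$ on $(0,\infty)$. It is non-empty and compact, because $C_I$ diverges at both ends. It has three further properties.

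- **(P1)** If $\gamma\in\Gamma(I)$, then $\gamma>\gamma^*$ and $I=bH(\gamma)$. This follows from (5).
- **(P2)** If $I<I'$, then $\max\Gamma(I')\le\min\Gamma(I)$. To see this, add the two optimality inequalities and note that $\gamma/f$ increases strictly beyond $\gamma^*$.
- **(P3)** As $I\to\infty$, $\max\Gamma(I)\to\gamma^*$, since minimizers satisfy $\gamma/f(\gamma)\le C_I(\gamma^*)/I$. As $I\to0$, $\min\Gamma(I)\to\infty$, since $H$ is bounded away from zero on bounded subsets of $(\gamma^*,\infty)$.

### A. Multiple equilibria

Choose $\gamma^*<\gamma_1<\gamma_2$ with $\Psi_{\mathrm X}(\gamma_1)<\Psi_{\mathrm X}(\gamma_2)$. We first find traffic for which

$$\sqrt{\gamma_1}H(\gamma_1)<\sqrt{\gamma_2}H(\gamma_2).\tag{15}$$

It suffices to make the ratio of the values of $k/W_{\mathrm X}$ at these two points close to one. We use the fact that if convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge too.

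For CAR, $D\to1/f$ as $q\uparrow1$. Hence $k\to1$, and (15) holds for $q$ close to one.

For GSA, take the following periodic traffic with a uniformly random phase. A period starts with $\ell$ slots having one arrival each. It continues with $\ell^2$ blocks, each made of $\ell$ empty slots followed by one slot with one arrival.

The phase and the queue form a finite Markov chain with a single recurrent class, so $T$ is rational in $f$. Being also concave, non-decreasing and non-constant, it has $T'>0$ on $(0,1)$. Let $\Lambda_\ell(z)$ be the mean loss per period at $z=1-f$. It is convex by App. A.

In the first $\ell$ slots, the number of losses differs from the number of failures by at most $K$. The arrival ending a block can be lost only if the preceding $\ell$ slots all fail. Thus

$$|\Lambda_\ell(z)-\ell z|\le K+\ell^2z^\ell,$$

and $\Lambda_\ell'(z)/\ell\to1$. Up to a factor independent of $z$,

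$$\frac{k}{W_{\mathrm{GSA}}}=-D'(f)\propto\frac{\Lambda_\ell'(z)}{(\ell+\ell^2-\Lambda_\ell(z))^2}.$$

The ratio of its values at two points tends to one, which gives (15) for large $\ell$.

We now build the network, with $P$ large. If some $\Gamma(I)$ has two elements, two non-interfering links with noise $I$ have several equilibria. Otherwise $\Gamma$ is single-valued, hence continuous. By (P2) and (P3), there are $I_1>I_2$ with $\Gamma(I_j)=\{\gamma_j\}$.

Put $p_j=\gamma_jI_j$. By (P1) and (15), $p_1I_1<p_2I_2$, so $p_1<p_2$. Choose

$$g_{12}=g_{21}=\frac{I_1-I_2}{p_2-p_1}>0,\qquad\sigma^2=\frac{p_2I_2-p_1I_1}{p_2-p_1}>0.$$

Then $\sigma^2+g_{21}p_2=I_1$ and $\sigma^2+g_{12}p_1=I_2$. Both $(p_1,p_2)$ and $(p_2,p_1)$ are equilibria. ∎

### B. No pure equilibrium

Fix $\gamma_0>\gamma^*$, and let $\Phi_0$ be the loss (3) at $q=1/2$ and $f=f(\gamma_0)$. Define $g$ by

$$g(\Phi_0)=\tfrac12,\qquad g'(\Phi)=-\tfrac14+\tfrac18\tanh\bigl(\zeta(\Phi-\Phi_0)\bigr),\qquad\zeta>0.$$

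This function takes values in $[\frac18,\frac78]$. It is smooth, decreasing and convex, and so is its inverse.

As $\zeta\to\infty$, $\mu\to-\infty$ at $\Phi_0$, while all other quantities on the right side of (14) stay fixed. By (11), $\dot k/k\to-\infty$. Since $\Phi$ decreases with $\gamma$, we can fix $\zeta$ such that $H'>0$ on an interval $(\gamma',\gamma'')\subset(\gamma^*,\infty)$ containing $\gamma_0$. By (5), any stationary point of any $C_I$ in this interval is a strict local maximum. No $\Gamma(I)$ meets the interval. By (P2) and (P3), there is therefore $I_0>0$ such that

$$\Gamma(I)\subset[\gamma'',\infty)\ \text{ for }I<I_0,\qquad\Gamma(I)\subset(0,\gamma']\ \text{ for }I>I_0.$$

Let $\bar\gamma=\max\Gamma(I_0/2)$. For large $G$, choose

$$\sigma^2=\frac{I_0}2,\quad g_{12}=G,\quad g_{21}=\frac1{2\gamma_0\gamma^*G},\quad P=\bar\gamma I_0(1+G\bar\gamma).$$

Any best response under the power limit satisfies $p\ge\min\{P,\gamma^*I\}$ and $\gamma\le\max\Gamma(I)$.

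Suppose that a pure NE exists, with powers $p_i$, SINRs $\gamma_i$ and interference levels $I_i$. Then $p_1\ge\gamma^*I_0/2$, and

$$\vartheta:=\frac{p_2}{\gamma^*Gp_1}=\frac{\gamma_2}{\gamma^*}\Bigl(1+\frac{I_0}{2Gp_1}\Bigr)\le\frac{\max\Gamma(G\gamma^*I_0/2)}{\gamma^*}\Bigl(1+\frac1{G\gamma^*}\Bigr).$$

By (P3), we can fix $G$ so that this bound is less than $\gamma_0/\gamma'$. Equation (1) for link 1 reads

$$2=\frac{I_0}{I_1}+\frac{\vartheta\gamma_1}{\gamma_0}.\tag{16}$$

It follows that $I_1\ge I_0$ and $\gamma_1\le\gamma'$ cannot both hold. Since $I_1>I_0$ would imply $\gamma_1\le\gamma'$, we have $I_1\le I_0$.

Consequently $p_1\le\bar\gamma I_0$, and $\bar\gamma I_i\le P$ for both links. All unconstrained minimizers are then feasible, so $\gamma_i\in\Gamma(I_i)$. In particular $\gamma_2>\gamma^*$ and $\vartheta>1$, so (16) gives $\gamma_1<\gamma_0$. Since $\gamma_1\in\Gamma(I_1)$, this forces $\gamma_1\le\gamma'$ and $I_1\ge I_0$, which is the excluded case. ∎

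## References

[1] D. Goodman and N. Mandayam, "Power control for wireless data," *IEEE Pers. Commun.*, vol. 7, no. 2, 2000.

[2] S. M. Betz and H. V. Poor, "Energy efficient communications in CDMA networks: A game theoretic analysis considering operating costs," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[3] A. Zappone, Z. Chong, E. A. Jorswieck, and S. Buzzi, "Energy-aware competitive power control in relay-assisted interference wireless networks," *IEEE Trans. Wireless Commun.*, vol. 12, no. 4, 2013.

[4] F. Meshkati, H. V. Poor, S. C. Schwartz, and R. V. Balan, "Energy-efficient resource allocation in wireless networks with quality-of-service constraints," arXiv:0704.3880.

[5] A. Zappone, L. Sanguinetti, G. Bacci, E. Jorswieck, and M. Debbah, "Energy-efficient power control: A look at 5G wireless technologies," arXiv:1503.04609.

[6] A. Zappone, L. Sanguinetti, and M. Debbah, "Energy-delay efficient power control in wireless networks," arXiv:1711.00962.

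[7] V. S. Varma, S. Lasaulce, Y. Hayel, and S. E. Elayoubi, "A cross-layer approach for distributed energy-efficient power control in interference networks," arXiv:1408.5717.

[8] C. W. Sung and K.-K. Leung, "A generalized framework for distributed power control in wireless networks," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, 2005.

[9] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[10] C. J. Nuzman, "Contraction approach to power control, with non-monotonic applications," in *Proc. IEEE GLOBECOM*, 2007.

[11] H. R. Feyzmahdavian, M. Johansson, and T. Charalambous, "Contractive interference functions and rates of convergence of distributed power control laws," arXiv:1201.3740.

[12] A. Harel, "Convexity properties of the Erlang loss formula," *Oper. Res.*, vol. 38, no. 3, 1990.

[13] K. Kumaran, M. Mandjes, and A. Stolyar, "Convexity properties of loss and overflow functions," CWI Report PNA-R0207, 2002.

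[14] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[15] J. Padhye, V. Firoiu, D. Towsley, and J. Kurose, "Modeling TCP throughput: A simple model and its empirical validation," in *Proc. ACM SIGCOMM*, 1998.

[16] H. Moulin, "Dominance solvability and Cournot stability," *Math. Social Sci.*, vol. 7, no. 1, 1984.

[17] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.
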